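# The coverage error of spline confidence bands for functional derivatives

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the coverage error of a simultaneous confidence band for the $\nu$-th derivative of a mean curve. The data are $n$ curves recorded with noise at $N$ equally spaced points, the mean has $p$ bounded derivatives, and $1\le\nu\le p-2$. Spline bands are known to be asymptotically exact and oracle efficient when $\varrho=n^{1/2}N^{-(p-\nu)/(1+2\nu)}$ decays polynomially. We give a spline band that keeps these properties and has coverage error $O\{n^\eta(\varrho^2+n^{-1})\}$ for every $\eta>0$. The result assumes differentiable trajectories, variances bounded away from zero, moment equivalence of every order and a condition of Fisher information type. The scores may be skewed and dependent, and their covariance may have any rank. In a Gaussian model, every linear band that stays close to the oracle band with probability $1-1/n$ has worst-case coverage error at least $c\varrho^2-1/n$.

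*Keywords:* B-spline; Coverage error; Functional data; Gaussian measure of polyhedra; Oracle efficiency.

## 1. Introduction

Derivatives of a mean curve describe quantities such as velocity and acceleration, and questions about their shape call for simultaneous confidence bands. For $n$ noisy curves on a grid of size $N$, Cao et al. (2012) estimated the $\nu$-th derivative with splines of order $p$. They showed that the estimator is within $o_P(n^{-1/2})$ of the average of the unobserved derivative curves, and that the resulting band has asymptotically correct coverage. Their sampling condition amounts to polynomial decay of
$$\varrho=n^{1/2}N^{-(p-\nu)/(1+2\nu)}.$$
Their theorem gives no rate, and in their simulations the feasible 95% band never reaches 90% coverage.

Cao (2014) extended the result to repeatedly recorded curves. Berger and Holzmann (2025) obtained nearly minimax estimation rates for derivatives and a central limit theorem. Bands for the mean itself were studied by Degras (2011) and, from sparse to dense designs, by Cai and Hu (2024). These are first-order results.

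Rates for coverage come mostly from the theory of high-dimensional maxima, which Chernozhukov et al. (2014) applied to bands. Rates near $n^{-1/2}$ were obtained by Lopes et al. (2020) under variance decay, and by Chernozhukov et al. (2026) and Lopes and Masini (2026) for general covariances. Koike (2024) reached the order $n^{-1}$, up to logarithms, with bounds that depend on the smallest eigenvalue of the covariance. Das (2026) proved second-order accuracy of two-sided bootstrap intervals for self-normalized sums; see also arXiv:2612.50355. These second-order results concern finitely many coordinates of an unbiased sample mean. A band for a derivative involves a continuum of coordinates with correlations arbitrarily close to one. It also has a smoothing bias, which cannot be made small without letting the measurement error into the band.

In this paper we keep the estimator of Cao et al. (2012), specify its knots, and calibrate it with the sample covariance of the smoothed curves. We prove that the band is oracle efficient under their sampling condition, and that its coverage error is at most $n^\eta(\varrho^2+n^{-1})$, up to a constant, for every $\eta>0$. We need stronger distributional assumptions than they do: moments of every order, a condition of Fisher information type, and noise variance bounded away from zero. We do not need independent scores. We also prove that the term $\varrho^2$ is unavoidable for linear bands that stay close to the oracle band. The lower bound does not cover nonlinear bands, and we do not remove the factor $n^\eta$.

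For pointwise two-sided intervals it is classical that skewness cancels and that bias enters through its square (Hall, 1992; Calonico et al., 2022). Our task is to establish both effects for a studentized supremum with an estimated critical value. The main tool is a bound on derivatives of every order of the Gaussian measure of a polyhedron. It builds on Nazarov (2003) and on the use of the divergence theorem by Fang et al. (2023), whose third-order bound depends on the angles between facets. Ours does not. We combine it with Lindeberg replacement under increasing Gaussian smoothing, as in Bentkus (2003) and Lopes (2022).

Section 2 gives the model and the estimators. Section 3 contains the band, the upper and lower bounds, and comments on implementation. Section 4 compares the old and new bands in an example. Assumptions and proofs are in the Appendix.

## 2. Models and spline estimators

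### 2.1. Models

Let $X_1,\dots,X_n$ be i.i.d. random functions on $[0,1]$ with Karhunen–Loève expansion $X_i=\mu+\sum_k\xi_{ik}\phi_k$, where the scores $\xi_{ik}$ are uncorrelated with variances $\lambda_k$. We observe i.i.d. vectors $\mathbf Y_i=(Y_{i1},\dots,Y_{iN})^{\mathrm T}$ with
$$Y_{ij}=X_i(j/N)+\sigma(j/N)e_{ij}.\tag{1}$$
The integers $1\le\nu\le p-2$ and the level $\alpha\in(0,1)$ are fixed throughout. Let $\mathcal H(L)$ be the class of functions whose $(p-1)$-th derivative has Lipschitz constant at most $L$.

When the trajectories are differentiable, put $\Sigma(t,s)=\sum_k\lambda_k\phi_k^{(\nu)}(t)\phi_k^{(\nu)}(s)$. Let $q_{1-\alpha}$ be the $(1-\alpha)$-quantile of the absolute maximum of the standardized Gaussian process with covariance $\Sigma$. The *oracle band* is
$$\bar\mu^{(\nu)}(t)\pm n^{-1/2}q_{1-\alpha}\Sigma(t,t)^{1/2},\qquad \bar\mu^{(\nu)}=n^{-1}\sum_iX_i^{(\nu)}.$$

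We write $a_n\prec b_n$, or $a_n=O_\prec(b_n)$, if $|a_n|\le C_\eta n^\eta b_n$ for every $\eta>0$.

### 2.2. Spline estimators

Let $\mathbf B_p(t)$ be the row vector of B-splines of order $p$ with $N_\mu\ge1$ equally spaced interior knots, and let $h=1/(N_\mu+1)$. Let $\mathbf B$ be the matrix with rows $\mathbf B_p(j/N)$. Define
$$\Gamma^{(\nu)}(t)=\mathbf B_p^{(\nu)}(t)(\mathbf B^{\mathrm T}\mathbf B)^{-1}\mathbf B^{\mathrm T},\qquad \hat X_i^{(\nu)}(t)=\Gamma^{(\nu)}(t)\mathbf Y_i,\qquad \hat\mu^{(\nu)}=n^{-1}\sum_i\hat X_i^{(\nu)}.$$
Then $\hat\mu^{(\nu)}$ is the estimator of Cao et al. (2012). Let $\Sigma_n$ be the covariance function of $\hat X_1^{(\nu)}$, and let $\hat\Sigma$ be the sample covariance function of the $\hat X_i^{(\nu)}$, with divisor $n$. Both include the contribution of the measurement errors. Our main result uses
$$N_\mu=\Big\lfloor\min\Big\{(N/\log^2n)^{1/(1+2\nu)},\ n^{3/\{2(p-\nu)\}}\Big\}\Big\rfloor.\tag{2}$$

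### 2.3. Asymptotic convergence rate

Put $b_n=n^{1/2}(\mathrm E\hat\mu^{(\nu)}-\mu^{(\nu)})$. We measure this bias in two ways:
$$\beta_1=\sup_t\frac{|b_n(t)|}{\Sigma_n(t,t)^{1/2}},\qquad
\beta_2=\sup_{t,s\in[0,1];\ a,a'\in\mathbb R}\frac{|ab_n(t)+a'b_n(s)|}{\operatorname{sd}\{a\hat X_1^{(\nu)}(t)+a'\hat X_1^{(\nu)}(s)\}},$$
with $0/0=0$. The second measure compares the oscillation of the bias with the random oscillation of a smoothed curve.

**Proposition 1.** *Under Assumptions (A1) and (A2), if $N_\mu/N\to0$, then for large $n$ and uniformly in $t$,*
$$\|b_n\|_\infty\le Cn^{1/2}h^{p-\nu},\qquad |\Gamma^{(\nu)}(t)|^2\asymp(Nh^{1+2\nu})^{-1},\qquad \beta_2\le C(nN)^{1/2}h^{p+1/2}.$$

## 3. Confidence bands

### 3.1. Asymptotic confidence bands

Given the data, let $\hat\zeta$ be the standardized version of a centred Gaussian process with covariance $\hat\Sigma$, set to zero where $\hat\Sigma(t,t)=0$. Let $\hat q$ be the conditional $(1-\alpha)$-quantile of $\|\hat\zeta\|_\infty$. The band is
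$$\hat\mu^{(\nu)}(t)\pm n^{-1/2}\hat q\,\hat\Sigma(t,t)^{1/2},\qquad t\in[0,1].\tag{3}$$
Its *coverage error* $\Delta_n$ is the absolute difference between $1-\alpha$ and the probability that it contains the whole graph of $\mu^{(\nu)}$.

**Theorem 1.** *Let Assumptions (A1)–(A5) hold, let $\varrho\le1$, and choose $N_\mu$ by (2).*

*(i) We have*
$$\sup_{\mu\in\mathcal H(L)}\Delta_n\prec\varrho^2+n^{-1}.$$
*Without (A5), the bound holds with $n^{-1/2}$ in place of $n^{-1}$.*

*(ii) If $\varrho\le n^{-c}$ for some $c>0$, then, uniformly over $\mu\in\mathcal H(L)$,*
$$\|\hat\mu^{(\nu)}-\bar\mu^{(\nu)}\|_\infty=o_P(n^{-1/2}),\qquad \sup_t\big|\hat q\,\hat\Sigma(t,t)^{1/2}-q_{1-\alpha}\Sigma(t,t)^{1/2}\big|=o_P(1).$$

Part (ii) is the oracle property of Cao et al. (2012), for the band (3). Part (i) is the improvement. It follows from the next result, which allows rough trajectories, correlated errors and other choices of knots.

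**Theorem 2.** *Let (A4) hold. Suppose that $\mathbf B$ has full column rank, that $\Sigma_n(t,t)>0$ for all $t$, and that $N_\mu\le n^A$ for a constant $A$.*

*(i) We have $\Delta_n\prec n^{-1/2}+\min(\beta_1,\beta_2^2)$.*

*(ii) If (A5) holds and $N_\mu\le n^{1-c_0}$ for some $c_0>0$, then $\Delta_n\prec n^{-1}+\beta_1$. If in addition $\beta_2^2N_\mu\le n^{-c_0}$, then $\Delta_n\prec n^{-1}+\beta_2^2$.*

*The constants depend only on $\eta,\alpha,p,A,c_0$ and the constants in (A4) and (A5).*

**Remark 1.** The term $n^{-1/2}$ in part (i) matches, in its power of $n$, the Gaussian approximations cited in Section 1. The new features are the term $n^{-1}$ for an arbitrary covariance and the quadratic dependence on the bias.

### 3.2. A lower bound

Put $z_\alpha=\Phi^{-1}(1-\alpha/2)$, and consider the model
$$X_i(t)=\mu(t)+\xi_it^\nu/\nu!,\qquad \sigma\equiv1,\qquad \xi_i,\ e_{ij}\ \text{i.i.d. }N(0,1).\tag{4}$$
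It satisfies (A2)–(A5), and its oracle band is $\bar\mu^{(\nu)}\pm n^{-1/2}z_\alpha$.

A *linear band* has the form $\sum_ja_j(t)\bar Y_{\cdot j}\pm n^{-1/2}w(t)$, where $\bar Y_{\cdot j}=n^{-1}\sum_iY_{ij}$. The $a_j$ are deterministic and satisfy $\sum_ja_j(t)(j/N)^\nu=\nu!$. The half-width $w$ is any function of the residuals $Y_{ij}-\bar Y_{\cdot j}$. Both are continuous in $t$.

**Theorem 3.** *In model (4), consider a linear band with the following property: for each $\mu\in\mathcal H(L)$, with probability at least $1-1/n$, both of its boundaries are uniformly within $z_\alpha/(4\sqrt n)$ of those of the oracle band. Then, for large $n$ and $N$, its coverage error satisfies*
$$\sup_{\mu\in\mathcal H(L)}\Delta_n\ge c\varrho^2-n^{-1},$$
*where $c>0$ depends only on $\alpha,p,\nu,L$. If $\varrho$ decays polynomially, the band (3) with knots (2) has this property for large $n$.*

Thus, if $N\asymp n^\theta$ with $(1+2\nu)/\{2(p-\nu)\}<\theta<(1+2\nu)/(p-\nu)$, the smallest worst-case coverage error in this class is $\varrho^2n^{o(1)}$, and the band (3) attains it.

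### 3.3. Implementation

With i.i.d. standard normal $g_i$, one may take
$$\hat\zeta(t)=\{n\hat\Sigma(t,t)\}^{-1/2}\sum_ig_i\{\hat X_i^{(\nu)}(t)-\hat\mu^{(\nu)}(t)\}.$$
This is the usual multiplier construction. It requires no eigenfunctions and no second smoothing step. The theorems concern the exact conditional quantile, so they do not include Monte Carlo error. The rule (2) treats the smoothness $p$ as known.

## 4. An example

Take model (4) with $\mu=0$. Corollary 1 of Cao et al. (2012) concerns the band $\hat\mu^{(\nu)}\pm n^{-1/2}z_\alpha$, which uses the true $\Sigma\equiv1$. By Proposition 1, the variance of $n^{1/2}\hat\mu^{(\nu)}(0)$ is at least $1+cN_\mu^{1+2\nu}/N$. Looking at the point $t=0$ alone shows that this band undercovers by at least $c\min(1,N_\mu^{1+2\nu}/N)$.

For cubic splines and the first derivative, their assumptions require $N_\mu\gg n^{1/6}$. Their band therefore has error at least of order $n^{1/2}/N$, whereas the band (3) has error $\prec n/N^2+1/n$. When $N\asymp n$, these orders are $n^{-1/2}$ and $n^{-1+\eta}$.

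Now remove the measurement errors, keeping $\mu=0$. The band (3) becomes the normal interval for the mean of the $\xi_i$ with estimated variance. By Jensen's inequality its coverage is at most $2\Phi(z_\alpha\sqrt{1-1/n})-1\le1-\alpha-c/n$. Hence the power $n^{-1}$ in Theorem 2(ii) cannot be improved.

## Appendix A

We write $|\cdot|$ for the Euclidean norm and take $n$ large. The letters $Z,Z'$ denote standard Gaussian vectors and $g$ a standard normal variable, independent of each other and of everything else. The standard Gaussian measure and density are $\gamma$ and $\varphi$. Let $\mathbf V=\operatorname{Cov}(\mathbf Y_1)$, and let $d_H$ be the Hellinger distance between laws, $d_H^2=\int(\sqrt{f_1}-\sqrt{f_2})^2$. The constants in the following assumptions do not depend on $n$ or $N$.

- **(A1)** $\mu\in\mathcal H(L)$.
- **(A2)** The $e_{ij}$ are independent of each other and of the $X_i$, with mean 0, variance 1 and bounded fourth moments. The function $\sigma$ is bounded above and away from zero.
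- **(A3)** The law of $X_1-\mu$ is fixed, $\phi_k\in C^\nu[0,1]$, $\sum_k\lambda_k^{1/2}\max_{i\le\nu}\|\phi_k^{(i)}\|_\infty<\infty$, and $\inf_t\Sigma(t,t)>0$.
- **(A4)** For each integer $m\ge3$ there is $\kappa_m$ such that $\mathrm E|u^{\mathrm T}(\mathbf Y_1-\mathrm E\mathbf Y_1)|^m\le\kappa_m(u^{\mathrm T}\mathbf Vu)^{m/2}$ for all $u\in\mathbb R^N$.
- **(A5)** There is $\kappa_0$ such that $d_H(\mathbf Y_1+\mathbf V^{1/2}u,\mathbf Y_1)\le\kappa_0|u|$ for all $u\in\mathbb R^N$.

Suppose that the standardized scores and the errors are independent, with uniformly bounded moments of each order and uniformly bounded Fisher information for location. Then (A4) follows from Rosenthal's inequality. A shift of $\mathbf Y_1$ by $\mathbf V^{1/2}u$ is produced by shifting these variables by a sequence of $\ell^2$-norm at most $|u|$, so (A5) follows from subadditivity of $d_H^2$. By conditioning, both assumptions survive multiplication of all scores by a common independent factor with all moments finite and finite second inverse moment.

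### A.1. Proof of Proposition 1

We use three standard facts, valid when $N_\mu/N\to0$ (Zhou et al., 1998; de Boor, 2001; Schumaker, 2007).

1. The eigenvalues of $N^{-1}\mathbf B^{\mathrm T}\mathbf B$ are of order $h$, and the absolute row sums of its inverse are $O(1/h)$.
2. For $f\in C^l$ with $l\le p-1$, there is a spline $Qf$ with $\|(f-Qf)^{(i)}\|_\infty\le Ch^{l-i}\omega(f^{(l)},h)$ for $i\le l$. Here $\omega$ is the modulus of continuity, and derivatives of order $p-1$ are taken piecewise.
3. Each B-spline coefficient of a spline is at most a constant times the maximum modulus of the spline on the support of that B-spline.

Write $\Gamma^{(i)}f$ for the $i$-th derivative of the spline fitted to the values $f(j/N)$. The first fact gives $\|\Gamma^{(i)}f\|_\infty\le Ch^{-i}\|f\|_\infty$ and the upper bound for $|\Gamma^{(\nu)}(t)|^2$. Since the fit reproduces splines, the second gives
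$$\|\Gamma^{(i)}f-f^{(i)}\|_\infty\le Ch^{l-i}\omega(f^{(l)},h),\qquad i\le l\le p-1.\tag{A.1}$$
Hence $\|b_n\|_\infty\le Cn^{1/2}h^{p-\nu}$, and $b_n$ has Lipschitz constant at most $Cn^{1/2}h^{p-\nu-1}$.

Given $t$ and $s$, we construct a spline $f$ with $f^{(\nu)}=b_n$ at both points and with at most $2p$ nonzero coefficients, each $O(n^{1/2}h^p)$. If $|t-s|\le2ph$, take the polynomial whose $\nu$-th derivative interpolates $b_n$ linearly at $t,s$ and whose lower derivatives vanish at $t$. Its degree is at most $p-1$, and it is $O(n^{1/2}h^p)$ within distance $4ph$ of $t$. In its B-spline expansion, keep only the terms that do not vanish on the knot intervals containing $t$ and $s$. If $|t-s|>2ph$, do this separately at each point, with a constant $\nu$-th derivative, and add the results.

The vector of values $f(j/N)$ has norm at most $C(nN)^{1/2}h^{p+1/2}$. Therefore
$$|ab_n(t)+a'b_n(s)|\le C(nN)^{1/2}h^{p+1/2}\,|a\Gamma^{(\nu)}(t)+a'\Gamma^{(\nu)}(s)|.$$
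Since $\mathbf V\succeq(\inf\sigma^2)I$, this bounds $\beta_2$. The same truncation of the polynomial $(\cdot-t)^\nu/\nu!$ gives $1\le C(Nh)^{1/2}h^\nu|\Gamma^{(\nu)}(t)|$. ∎

### A.2. Gaussian integrals over polyhedra

Let $K=\{x:\langle a_j,x\rangle\le\theta_j,\ j\le d\}$ be a polyhedron in a Euclidean space, with unit normals $a_j$ and distinct facets $F_j$. When $\gamma(K)>0$, put
$$\bar x=\mathrm E(Z\mid Z\in K),\qquad \varsigma_j=\theta_j-\langle a_j,\bar x\rangle,\qquad \pi_j=\int_{F_j}\varphi.$$

**Lemma A1.** *If $d\le2n^A$ and $\gamma(K)\ge n^{-A}$, then $\sum_j\varsigma_j\pi_j\le C(\log n)^4\gamma(K)$, where $C$ depends only on $A$.*

*Proof.* Jensen's inequality gives $e^{\langle u,\bar x\rangle}\le e^{|u|^2/2}/\gamma(K)$ for all $u$, so $|\bar x|^2\le2A\log n$. By Markov's inequality, at least half the mass of $K$ lies in the slab $0\le\theta_j-\langle a_j,x\rangle\le2\varsigma_j$. Hence $\varsigma_j\ge\gamma(K)/2$.

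Let $K_t=\bar x+t(K-\bar x)$, let $\Pi_t$ be the metric projection onto $K_t$, and put $R_t(x)=x-\Pi_t(x)$ and $\chi(t)=\mathrm E|R_t(Z)|^2$. Gaussian concentration gives $\chi(1)\le C\log n$.

The map $R_t$ is Lipschitz and piecewise affine. Its derivative at $Z$ is almost surely the orthogonal projection $P$ onto the span of some number $k$ of linearly independent normals, and $R_t(Z)$ lies in that span. Integration by parts gives
$$\mathrm Ek=\mathrm E\langle Z,R_t(Z)\rangle\le\mathrm E|\langle Z,R_t(Z)\rangle|\le\{\chi(t)\,\mathrm E|PZ|^2\}^{1/2}.$$
Summing over the possible sets of normals,
$$\mathrm E\exp\{|PZ|^2/4-k\log(2d)\}\le\sum_i\binom di(2d)^{-i}2^{i/2}\le e.$$
Thus $\mathrm E|PZ|^2\le4+4\log(2d)\,\mathrm Ek$, and it follows that $\mathrm Ek\le C(\chi(t)+1)\log n$.

The squared distance to a convex set has gradient twice the residual. Differentiating $|R_t(x)|^2=t^2|R_1(\bar x+(x-\bar x)/t)|^2$ therefore gives
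$$-t\chi'(t)=2\mathrm E\langle R_t(Z),Z-R_t(Z)-\bar x\rangle\le2\mathrm Ek+|\bar x|^2/2\le C(\chi(t)+1)\log n.$$
Put $\vartheta=1/\log n$ and $t=1-2\vartheta$. Grönwall's inequality yields $\chi(t)\le C\log n$. Hence there is a set $\Omega$ with $\gamma(\Omega)\ge1/2$ on which $|R_t(x)|^2\le C\log n$, while $k$ and $|\langle x,R_t(x)\rangle|$ are at most $C\log^2n$.

The map $T=\Pi_t+n^{-A-1}R_t$ is injective, because $\Pi_t\circ T=\Pi_t$. Its Jacobian is $n^{-(A+1)k}$. On $\Omega$ it satisfies $|Tx|^2\le|x|^2+C\log^2n$. It maps $\Omega$ into $K_{1-\vartheta}$, since $\varsigma_j\ge n^{-A}/2$. A change of variables gives $\gamma(K_{1-\vartheta})\ge\exp(-C\log^3n)$.

Finally, $t\mapsto\log\gamma(K_t)$ is concave (Prékopa, 1973). Its derivative at 1 is $\sum_j\varsigma_j\pi_j/\gamma(K)$, and concavity bounds this by $C\vartheta^{-1}\log^3n$. ∎

A *dictionary of order $A$* is a set $\mathcal D$ of at most $n^A$ vectors such that every unit vector is a linear combination of normalized members of $\mathcal D$, with absolute coefficient sum at most $n^A$. An *$r$-atom* is a unit vector in the span of at most $r$ members of $\mathcal D$. For a tensor $T$, let $|T|_r$ be the infimum of the absolute coefficient sums over all representations of $T$ as a combination of tensor products of $r$-atoms.

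**Lemma A2.** *For all $k\ge0$ and $A,A',\eta>0$ there are $r$ and $C$ with the following property. If $\mathcal D$ has order $A$ and each normal of $K$ is proportional to a member of $\mathcal D$, then $T_k(K)=\int_K\nabla^k\varphi$ satisfies*
$$|T_k(K)|_r\le Cn^\eta\{\gamma(K)+n^{-A'}\}.$$

*Proof.* We use induction on $k$; the case $k=0$ is trivial. By Hölder's inequality, for unit vectors $u_i$ and any $\eta'\in(0,1)$,
$$|T_k(K)[u_1,\dots,u_k]|\le C\gamma(K)^{1-\eta'}.\tag{A.2}$$
The dimension is at most $n^A$, so $|T_k(K)|_1\le Cn^{2kA}\gamma(K)^{1/2}$. We may therefore assume that $\gamma(K)\ge n^{-A''}$, where $A''=2A'+4kA$.

Select normals $a_{j_1},a_{j_2},\dots$ one at a time, for as long as possible, so that the distance from $a_{j_i}$ to the span of its predecessors exceeds $n^{\eta/3}\varsigma_{j_i}$. After $s$ steps, the variables $(\theta_{j_i}-\langle a_{j_i},Z\rangle)/\varsigma_{j_i}$ have joint density at most $n^{-s\eta/3}$. Given $Z\in K$, they are nonnegative with mean one. With conditional probability at least $1/2$ they thus lie in a simplex of volume $(2s)^s/s!$. Hence
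$$\gamma(K)/2\le(2en^{-\eta/3})^s,$$
and the selection stops after a bounded number of steps. Let $P$ project onto the span of the selected normals, and let $Q=I-P$. Then $|Qa_j|\le n^{\eta/3}\varsigma_j$ for every $j$. For $r$ large, $Qa_j$ and all vectors in the range of $P$ are multiples of $r$-atoms.

Now use
$$I^{\otimes k}=P^{\otimes k}+\sum_{i=1}^kP^{\otimes(i-1)}\otimes Q\otimes I^{\otimes(k-i)}.$$
The tensor $P^{\otimes k}T_k(K)$ has boundedly many coordinates, so (A.2) with small $\eta'$ bounds its norm by $Cn^\eta\gamma(K)$. For the $i$-th remaining term, apply the divergence theorem in slot $i$. This bounds its norm by
$$\sum_j|Qa_j|\,\Big|\int_{F_j}\nabla^{k-1}\varphi\Big|_r .$$

Write $F_j=\theta_ja_j+K_j$ with $K_j\subset a_j^\perp$, so that $\pi_j=\varphi(\theta_j)\gamma(K_j)$. Up to permutations of slots, the facet integral is a bounded sum of tensors $\varphi^{(l)}(\theta_j)\,a_j^{\otimes l}\otimes T_{k-1-l}(K_j)$. The projection of $\mathcal D$ onto $a_j^\perp$ is a dictionary of order $A$ for $K_j$, and its $r$-atoms are $(r+1)$-atoms of $\mathcal D$. By induction, after increasing $r$, the facet integral has norm at most
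$$C(1+|\theta_j|)^k\varphi(\theta_j)\,n^{\eta/3}\{\gamma(K_j)+n^{-A-A'}\}.$$
Facets with $|\theta_j|>\log n$ contribute $O(n^{-A'})$ in total. For the others, $|Qa_j|\le\min(1,n^{\eta/3}\varsigma_j)$ gives a total of at most
$$C(\log n)^kn^{2\eta/3}\sum_j\varsigma_j\pi_j+Cn^{\eta-A'}.$$
Lemma A1 completes the induction. ∎

### A.3. Proof of Theorem 2

Put $\varepsilon=n^{-1/2}$. Fix a small $c\in(0,1/4)$, and let $x_0$ denote any fixed positive constant. An event is *likely* if its complement has probability $O(n^{-A'})$ for every $A'$. For a random variable $U$, the relation $U\prec a$ means that $|U|\le n^\eta a$ is likely for each $\eta>0$.

**Reduction to vectors.** The centred spline coefficients of curve $i$ are a fixed linear image of a vector $W_i=O(\mathbf Y_i-\mathrm E\mathbf Y_i)\in\mathbb R^D$, where $D\le N_\mu+p$ and $O\mathbf VO^{\mathrm T}=I$. By (A4), the unit projections of $W_i$ have bounded moments of each order. Under (A5), shifting $\mathbf Y_i$ by $\mathbf VO^{\mathrm T}y$ shows that
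$$d_H(W_i+y,W_i)\le\kappa_0|y|.\tag{A.3}$$
There are unit vectors $v(t)$ with $\hat X_i^{(\nu)}(t)-\mathrm E\hat X_i^{(\nu)}(t)=\Sigma_n(t,t)^{1/2}\langle W_i,v(t)\rangle$. Let $\mathcal V=\{\pm v(t):t\in[0,1]\}$, and put
$$S_a=\varepsilon\sum_{i\le a}W_i,\qquad S=S_n,\qquad \bar\Xi=n^{-1}\sum_iW_iW_i^{\mathrm T}-I,\qquad \Xi=\bar\Xi-\varepsilon^2SS^{\mathrm T}.$$
The sample covariance of the $W_i$ is $\hat\Lambda=I+\Xi$. Put $s(v)=\langle\hat\Lambda v,v\rangle^{1/2}$.

Let $b$ be an odd function on $\mathcal V$ with Lipschitz constant at most $\beta\le n^{-2c}$. Then $|b|\le\beta$. Put $\varepsilon_*=\varepsilon+\beta$ and
$$R(y)=\sup_{v\in\mathcal V}\{\langle y,v\rangle+b(v)-\hat qs(v)\}.$$
For $b(\pm v(t))=\pm b_n(t)\Sigma_n(t,t)^{-1/2}$ we may take $\beta=\beta_2$, and the band covers exactly when $R(S)\le0$.

The set $\mathcal V$ lies in a union of $N_\mu+1$ subspaces of dimension at most $p$. It therefore contains a symmetric $(nD)^{-1}$-net $v_1,\dots,v_d$ of distinct vectors, with $d$ polynomial in $n$. Write $b_j=b(v_j)$ and $s_j=s(v_j)$. Since $|S|$, $|Z|$, $\|\hat\Lambda\|^{1/2}$ and $|\hat\Lambda^{1/2}Z|$ are all $\prec D$, passing from $\mathcal V$ to the net changes the suprema below by $O_\prec(1/n)$. A vector in $\mathbb R^d$ is called *even* or *odd* according to its behaviour under $v_j\mapsto-v_j$.

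Let $\mathcal D$ consist of the $v_j$, the differences $v_j-v_k$, and the coordinate vectors. Taking suprema over $r_n$-atoms $a,a'$, define
$$\|y\|_*=\sup\langle y,a\rangle,\qquad \|\Xi\|_*=\sup\langle\Xi a,a'\rangle.$$
We choose $r_n\to\infty$ so that every fixed moment of
$$\|W_1\|_*,\qquad \|Z\|_*,\qquad \|S_a\|_*\ (a\le n),\qquad \varepsilon^{-1}\|\bar\Xi\|_*$$
is $\prec1$. This is possible for the following reason. By a net argument, each quantity is at most twice a maximum of $n^{Cr_n}$ variables. By Rosenthal's inequality, their $L^m$-norms are bounded by constants $\kappa_m'$. Take $m_n\to\infty$ so slowly that $\kappa'_{m_n}\le\log n$, and put $r_n=\lfloor m_n^{1/2}\rfloor$.

Let $M(y)=\max_j\langle y,v_j\rangle$, and let $J(y)$ be the first maximizing index. For $Y\sim N(y,\Lambda)$, $z\in\mathbb R^d$ and a polyhedron $K$ with normals proportional to members of $\mathcal D$, define
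$$U_K(y,\Lambda)=\mathrm P(Y\in K),\qquad \Theta(y,\Lambda,z)=\mathrm P\{M(Y)\le z_{J(Y)}\}.$$
Call $\Lambda$ *$\delta$-regular* if $\|\Lambda-\delta^2I\|_*\le\delta^2/2$ and its eigenvalues lie in $[n^{-2},n^{A+2}]$. We measure derivatives as multilinear forms, using $\|\cdot\|_*$ for $y$ and $\Lambda$ and the maximum norm for $z$.

**Lemma A3.** *Let $\varepsilon\le\delta\le2$, let $\Lambda$ be $\delta$-regular, and let $\min_jz_j\ge x_0$. For fixed $k,l,m,A'$,*
$$\|\partial_y^k\partial_\Lambda^lU_K\|\prec\delta^{-k-2l}(U_K+n^{-A'}),\qquad \|\partial_y^k\partial_\Lambda^l\partial_z^m\Theta\|\prec\delta^{-k-2l-m}(1+\|y\|_*)^m.$$

*Proof.* We have $\nabla_y^kU_K=(-\Lambda^{-1/2})^{\otimes k}T_k\{\Lambda^{-1/2}(K-y)\}$. Apply Lemma A2 with the dictionary $\Lambda^{1/2}\mathcal D$, which has bounded order. The map $\Lambda^{-1/2}$ sends its $r$-atoms to multiples of $r$-atoms of $\mathcal D$, of length at most $\sqrt2/\delta$, once $r\le r_n$. Together with the heat equation $\partial_\Lambda U_K=\frac12\nabla_y^2U_K$, this proves the first bound.

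For the second, put $K_j=\{x:\langle x,v_k\rangle\le\langle x,v_j\rangle\le1\text{ for all }k\}$. Then $\Theta=\sum_jU_{z_jK_j}\le1$. Since $U_{uK}(y,\Lambda)=U_K(y/u,\Lambda/u^2)$,
$$u\,\partial_uU_{uK}=-\partial_yU_{uK}[y]-2\partial_\Lambda U_{uK}[\Lambda].$$
Iterate this identity, apply the first bound with $A'$ large, and sum over $j$. ∎

By Taylor's formula and the symmetry of $g$, if $\varepsilon\le\rho\le n^{-c/2}$, $\min_jz_j\ge x_0$, and $\Lambda$ and $\Lambda+\rho^2I$ are 1-regular, then
$$\mathrm E\Theta(0,\Lambda,z-\rho g\mathbf 1)-\Theta(0,\Lambda,z)\prec\rho^2,\qquad \Theta(0,\Lambda+\rho^2I,z)-\Theta(0,\Lambda,z)\prec\rho^2.\tag{A.4}$$

Let $F(x)=\Theta(0,I,x\mathbf1)=\mathrm P\{M(Z)\le x\}$, and define $q$ by $F(q)=1-\alpha$. The derivatives of $F$ are $\prec1$ on $[x_0,\infty)$, and $z_\alpha\le q\le C\sqrt{\log n}$. The $(1-\alpha/2)$-quantile obeys the same upper bound, so log-concavity of $F$ gives $1/F'(q)\le C\sqrt{\log n}$.

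The next lemma transfers the Gaussian derivative bounds to smoothed sums.

**Lemma A4.** *Let $\Psi$ be $\Theta$ or $U_K$, and put $H_{a,\delta}(y,z)=\mathrm E\Psi(y+S_a,\delta^2I,z)$, ignoring $z$ in the second case. Suppose that $\delta\ge n^c\varepsilon$, $\bar\delta^2=\delta^2+a\varepsilon^2\in[1/2,3]$ and $\min_jz_j\ge x_0$. For fixed $k,m$,*
$$\|\partial_y^k\partial_z^mH_{a,\delta}\|\prec(1+\|y\|_*)^m,\qquad \|\partial_y^k\partial_z^m(H_{a,\delta}-H_{0,\bar\delta})\|\prec\varepsilon(1+\|y\|_*)^m.$$

*Proof.* We show by induction on $s$ that, for all $k,m$ and all $\bar\delta^2\in[1/4+s\varepsilon^2,3]$,
$$\|\partial_y^k\partial_z^mH_{a,\delta}\|\prec(1+n^{-cs}\delta^{-k-m})(1+\|y\|_*)^m.\tag{A.5}$$
Lemma A3 gives the case $s=0$. Put $\delta_i^2=\delta^2+i\varepsilon^2$ and $h_i=H_{a-i-1,\delta_i}$. Then
$$(H_{a,\delta}-H_{0,\bar\delta})(y,z)=\sum_{i=0}^{a-1}\mathrm E\{h_i(y+\varepsilon W_1,z)-h_i(y+\varepsilon Z,z)\}.\tag{A.6}$$
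Differentiate this identity and expand in $\varepsilon$. The terms of order at most two cancel. By (A.5) for $h_i$, the remainders sum to $O_\prec\{(1+\|y\|_*)^m\}$ times
$$\varepsilon^3\sum_i(1+n^{-cs}\delta_i^{-k-m-3})\le\varepsilon+3n^{-cs}(\varepsilon/\delta)\delta^{-k-m}.$$
Since $\varepsilon/\delta\le n^{-c}$ and Lemma A3 applies to $H_{0,\bar\delta}$, this proves (A.5) for $s+1$. Taking $s$ large gives both assertions. ∎

**Lemma A5.** *Let $\mathcal M$ be a deterministic linear map from symmetric matrices to even vectors, with $\|\mathcal M\Xi'\|_\infty\prec\|\Xi'\|_*$ for all $\Xi'$. Put $\bar\ell=\mathcal M\bar\Xi$. For $n^c\varepsilon_*\le\delta\le1$ and $x\ge x_0$,*
$$\mathrm E\Theta(S,\delta^2I,x\mathbf1+\bar\ell-b)=\Theta(0,(1+\delta^2)I,x\mathbf1)+O_\prec(\varepsilon_*^2).$$

*Proof.* The vector $\bar\ell$ is the average of the centred vectors $\ell_i=\mathcal M(W_iW_i^{\mathrm T}-I)$. Expand $\Theta$ in $z$ about $x\mathbf1$, with a remainder of fixed order $m_0\ge1/c$. The event $\|\bar\ell-b\|_\infty\le x_0/2$ is likely, and all terms have moments of polynomial size. By Lemma A3, the expected remainder is therefore $\prec(\varepsilon_*/\delta)^{m_0}+1/n\le2/n$.

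Consider the term with $m$ factors $\bar\ell$ and $m'$ factors $b$. It is a constant times
$$n^{-m}\sum_{i_1,\dots,i_m}\mathrm E\,\partial_z^{m+m'}\Theta(S,\delta^2I,x\mathbf1)[\ell_{i_1},\dots,\ell_{i_m},b,\dots,b].$$
Suppose a tuple has $u$ distinct indices, of which $u_1$ occur exactly once. Integrating out the other observations replaces $\Theta$ by $H_{n-u,\delta}$. For each index $i$ occurring once, we may subtract the value obtained by deleting $\varepsilon W_i$ from the argument, because $\mathrm E\ell_i=0$. This produces a mixed difference of order $u_1$, whose expectation is $\prec\varepsilon^{u_1}\beta^{m'}$ by Lemma A4. There are $O(n^u)$ such tuples, and $u\le(m+u_1)/2$. Hence the whole term is $\prec\varepsilon^m\beta^{m'}$, which suffices when $m+m'\ge2$.

The other three terms are controlled by symmetry. For any scale $\delta'$, the Gaussian function $H_{0,\delta'}(y,z)$ is unchanged when $y$ is replaced by $-y$ and the antipodal coordinates of $z$ are exchanged. At $(0,x\mathbf1)$, its derivatives $\partial_z[b]$, $\partial_y\partial_z[\,\cdot\,,\ell_1]$ and $\partial_y^3$ therefore vanish. By Lemma A4, the same derivatives of $H_{a,\delta}$ are $\prec\varepsilon$ times the norms of their arguments.

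It follows that the term linear in $b$ is $\prec\varepsilon\beta$. The term linear in $\bar\ell$ is
$$\mathrm E\,\partial_zH_{n-1,\delta}(\varepsilon W_1,x\mathbf1)[\ell_1]=\varepsilon\,\mathrm E\,\partial_y\partial_zH_{n-1,\delta}(0,x\mathbf1)[W_1,\ell_1]+O_\prec(\varepsilon^2)\prec\varepsilon^2.$$
For the constant term, expand (A.6) at $y=0$ with a remainder of order four. Each third-order term and each remainder is $\prec\varepsilon^4$, so the sum is $\prec\varepsilon^2$. ∎

The function $\Theta$ tests only the constraint at the maximizing index. The next lemma shows that this is enough, to second order, when the thresholds vary slowly.

**Lemma A6.** *Let $(Y,z)$ be random, let $\varepsilon\le\tau\le n^{-c}$, and let $x\ge x_0$. Suppose that*
$$\max_j|z_j-x|\prec\tau,\qquad \max_{j\ne k}|z_j-z_k|/|v_j-v_k|\prec\tau,$$
*and that, uniformly for $\tau\le\rho\le n^{-c/2}$ and $u\ge x_0/2$,*
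$$\mathrm P\{M(Y)+\rho g\le u\}-\mathrm P\{M(Y+\rho Z)\le u\}\prec\rho^2.\tag{A.7}$$
*Then*
$$\mathrm P\{\langle Y+\tau Z,v_j\rangle\le z_j\text{ for all }j\}=\mathrm P\{M(Y)+\tau g\le z_{J(Y)}\}+O_\prec(\tau^2).$$

*Proof.* Fix a small $\eta>0$. Put $\rho=2n^\eta\tau$, $J=J(Y)$, $V=M(Y)+\tau\langle Z,v_J\rangle-z_J$, and
$$\omega=\max_k\{\langle Y,v_k-v_J\rangle+\rho|v_k-v_J|\}\in[0,2\rho].$$
On a likely event, $|M(Y)-x-V|\le\rho$ and
$$V\le\max_k\{\langle Y+\tau Z,v_k\rangle-z_k\}\le V+\omega.$$
Given $(Y,z)$, the variable $V$ has density at most $1/\tau$. The two probabilities in the conclusion thus differ by at most
$$\tau^{-1}\mathrm E[\omega\,1\{|M(Y)-x|\le3\rho\}]+O(1/n).$$

To bound this expectation, put $V_0=M(Y)+\rho\langle Z,v_J\rangle$ and $V_1=M(Y+\rho Z)$, so that $V_0\le V_1$. Let $k$ attain $\omega$. Given $Y$, the event
$$\{\langle Z,v_k-v_J\rangle\ge|v_k-v_J|,\ |\langle Z,v_J\rangle|\le2\}$$
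has probability at least $0.1$. On this event $V_1-V_0\ge\omega$. If also $|M(Y)-x|\le3\rho$, then $[V_0,V_0+\omega]\subset[x-5\rho,x+7\rho]$. Consequently,
$$0.1\,\mathrm E[\omega\,1\{|M(Y)-x|\le3\rho\}]\le\int_{x-5\rho}^{x+7\rho}\{\mathrm P(V_0\le u)-\mathrm P(V_1\le u)\}\,du\prec\rho^3$$
by (A.7). The error is $\prec\rho^3/\tau$, and $\eta$ is arbitrary. ∎

**Lemma A7.** *There is a map $\mathcal M$ as in Lemma A5 such that*
$$\max_j|\hat qs_j-q-\bar\ell_j|\prec1/n,\qquad |\bar\ell_j-\bar\ell_k|\le q\|\bar\Xi\|_*|v_j-v_k|.$$

*Proof.* Condition on the data, within a likely event on which $\tau=\varepsilon+\|\Xi\|_*\le n^{-c}$ and $\Lambda_1=\hat\Lambda+n^{-2}I$ and $\Lambda_1+\rho^2I$ are 1-regular for $\rho\le n^{-c/2}$. Note that $\tau\prec\varepsilon$. We have
$$s_j=1+\tfrac12\langle\Xi v_j,v_j\rangle+O(\tau^2),\qquad |s_j-s_k|\le|\langle\Xi(v_j-v_k),v_j+v_k\rangle|\le2\tau|v_j-v_k|.$$

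For $x_0\le x\le\log n$, let $F_1(x)=\mathrm P\{\langle Y,v_j\rangle\le xs_j\text{ for all }j\}$, where $Y\sim N(0,\Lambda_1)$. By Lemma A3, adding $\tau Z$ to $Y$ changes this by $O_\prec(\tau^2)$. Condition (A.7) follows from (A.4). Lemma A6 and (A.4) then give
$$F_1(x)=\Theta(0,\Lambda_1,(xs_j)_j)+O_\prec(\tau^2).$$
Taylor expansion about $(0,I,q\mathbf1)$ yields
$$F_1(x)=1-\alpha+F'(q)(x-q)+\mathcal L(\Xi)+O_\prec\{\tau^2+(x-q)^2\},$$
where
$$\mathcal L(\Xi)=\partial_\Lambda\Theta[\Xi]+\tfrac q2\,\partial_z\Theta[(\langle\Xi v_j,v_j\rangle)_j].$$
The functional $\mathcal L$ is deterministic and linear, and $\mathcal L(\Xi)\prec\|\Xi\|_*$.

Passing to the net and adding $n^{-2}I$ perturb the supremum by $O_\prec(1/n)$. For each $\eta>0$, the conditional distribution function of $\|\hat\zeta\|_\infty$ at $x$ therefore lies between $F_1(x-n^{\eta-1})-1/n$ and $F_1(x+n^{\eta-1})+1/n$. Since $1/F'(q)\prec1$, we obtain
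$$\hat q=q-\mathcal L(\Xi)/F'(q)+O_\prec(1/n).$$
Set $(\mathcal M\Xi)_j=\frac q2\langle\Xi v_j,v_j\rangle-\mathcal L(\Xi)/F'(q)$, and use $\|\Xi-\bar\Xi\|_*\prec1/n$. ∎

**Completion of the proof.** Let $\mathcal M$ be zero or the map in Lemma A7. For $2n^c\varepsilon_*\le\delta\le1/2$ and $x\ge x_0$, we claim that
$$\mathrm P\{\langle S+\delta Z,v_j\rangle+b_j\le x+\bar\ell_j\text{ for all }j\}=F(x)+O_\prec(\delta^2).\tag{A.8}$$
Apply Lemma A6 with $\tau=\varepsilon_*$, $Y=S+(\delta^2-\tau^2)^{1/2}Z'$ and $z=x\mathbf1+\bar\ell-b$. Condition (A.7) follows from (A.4) and from Lemma A5 with $\mathcal M=0$ and $b=0$. Thus the probability in (A.8) equals
$$\mathrm E\Theta\big(S,(\delta^2-\tau^2)I,(x-\tau g)\mathbf1+\bar\ell-b\big)+O_\prec(\tau^2).$$
Lemma A5, applied conditionally on $g$, and Lemma A3 now give (A.8).

It remains to remove $\delta Z$. Fix $\delta=2n^c\varepsilon_*$ and $|u|\le z_\alpha/2$.

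*Without (A5).* Put $\delta_0=n^c\varepsilon$. By Lemma A7,
$$R(S)=\max_j\{\langle S+\delta_0Z,v_j\rangle+b_j\}-q+O_\prec(\delta_0).$$
For $K=\{y:\langle y,v_j\rangle+b_j\le x\text{ for all }j\}$, Lemmas A3 and A4 give
$$\mathrm P(S+\delta_0Z\in K)=\mathrm P(S+\delta Z\in K)+O_\prec(\varepsilon+\delta^2).$$
Using (A.8) with $\mathcal M=0$ and $x=q+u\pm n^c\delta_0$, we obtain
$$\mathrm P\{R(S)\le u\}-F(q+u)\prec n^{2c}(\varepsilon+\beta^2).\tag{A.9}$$

*With (A5) and $\varepsilon_*^2D\le Cn^{-c_0}$.* Take $c<c_0/4$ and an integer $k\ge4/c_0$. Split the sample into $k$ blocks of nearly equal sizes $n_l$. Let $I+\tilde\Xi$ be the pooled within-block covariance, with divisor $n$. Then $\|\tilde\Xi-\bar\Xi\|_*\prec1/n$. By Lemma A7,
$$\tilde R(y)=\max_j\{\langle y,v_j\rangle+b_j-q-(\mathcal M\tilde\Xi)_j\}$$
differs from $R(y)$ by $O_\prec(1/n)$ at $y=S$. Also, (A.8) gives
$$\mathrm P\{\tilde R(S+i\delta Z)\le u\}=F(q+u)+O_\prec(\delta^2),\qquad i=1,\dots,k.$$

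Shifting every observation in block $l$ by $\sqrt n\,y/n_l$ adds $y$ to $S$ and leaves $\tilde\Xi$ unchanged. Let $P_l$ and $P_l^y$ be the laws of the block before and after this shift. By (A.3) and subadditivity of $d_H^2$, the signed measure $P_l-P_l^y$ has total variation at most $C|y|$. Integrating the indicator of $\{\tilde R(S)\le u\}$ against $\bigotimes_l(P_l-P_l^y)$ gives
$$\Big|\sum_{i=0}^k(-1)^i\binom ki\mathrm P\{\tilde R(S+iy)\le u\}\Big|\le C|y|^k.$$
Put $y=\delta Z$ and take expectations. The right side becomes $O\{(\delta^2D)^{k/2}\}=O(1/n)$. Since $\sum_{i=1}^k(-1)^{i+1}\binom ki=1$, solving for the term $i=0$ gives
$$\mathrm P\{R(S)\le u\}-F(q+u)\prec n^{2c}(n^{-1}+\beta^2).\tag{A.10}$$

For the bounds involving $\beta_2$, take $b$ to be the standardized bias and $u=0$ in (A.9) and (A.10). If $\beta_2>n^{-2c}$, the bound $\Delta_n\le n^{4c}\beta_2^2$ is trivial instead. For the bounds involving $\beta_1$, take $b=0$. The coverage then lies between $\mathrm P\{R(S)\le-\beta_1\}$ and $\mathrm P\{R(S)\le\beta_1\}$, and $F'\prec1$; the case $\beta_1>z_\alpha/2$ is trivial. Since $c$ is arbitrarily small, Theorem 2 follows. ∎

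### A.4. Proof of Theorem 1

Under (2) and $\varrho\le1$ we have $N_\mu\to\infty$, $N_\mu/N\to0$ and $N_\mu\le n^{3/4}$. By (A.1), (A3) and dominated convergence,
$$\sum_k\lambda_k^{1/2}\|\Gamma^{(\nu)}\phi_k-\phi_k^{(\nu)}\|_\infty\to0.\tag{A.11}$$
In particular, $\Sigma_n(t,t)$ is bounded away from zero.

(i) If the second entry in (2) is the smaller one, Proposition 1 gives $\beta_1\le C/n$, and Theorem 2 applies. Otherwise $Nh^{1+2\nu}\asymp\log^2n$, so $\beta_2\prec\varrho$. Theorem 2(i) then gives $\Delta_n\prec n^{-1/2}+\varrho^2$. This proves the claim without (A5), and also the full claim when $\varrho\ge n^{-1/4}$. When $\varrho<n^{-1/4}$, we use
$$N_\mu\le(n^{1/2}/\varrho)^{1/(p-\nu)}\le n^{1/4}\varrho^{-1/2}$$
to get $\beta_2^2N_\mu\prec n^{1/4}\varrho^{3/2}\le n^{-1/8}$. Theorem 2(ii) now applies.

(ii) Write
$$n^{1/2}(\hat\mu^{(\nu)}-\bar\mu^{(\nu)})=b_n+\sum_kn^{1/2}\bar\xi_{\cdot k}(\Gamma^{(\nu)}\phi_k-\phi_k^{(\nu)})+e_n,$$
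where $e_n$ is the contribution of the measurement errors. The first term tends to zero by Proposition 1. The expected supremum of the second tends to zero by (A.11).

The function $e_n$ is a piecewise polynomial, so its supremum is at most a constant times its maximum modulus over $p(N_\mu+1)$ fixed points. Its value at the $l$-th point is $n^{-1/2}\sum_{i,j}c_{lj}e_{ij}$, with $\sum_jc_{lj}^2\le C/\log^2n$. Put $V_l=n^{-1}\sum_{i,j}c_{lj}^2e_{ij}^2$. Then $\mathrm EV_l\le C/\log^2n$ and $\operatorname{Var}V_l\le C/(n\log^4n)$. As $N_\mu\le n$, we get $\mathrm E\max_lV_l\le C/\log^2n$. Symmetrization and the maximal inequality for Rademacher sums give $\mathrm E\|e_n\|_\infty\le C/\sqrt{\log n}$. This proves the first assertion.

The same estimates with Gaussian scores and errors couple Gaussian processes with covariances $\Sigma_n$ and $\Sigma$ so that their expected uniform distance tends to zero. Hence $\Sigma_n(t,t)\to\Sigma(t,t)$ uniformly, and $F$ converges weakly to the distribution function that defines $q_{1-\alpha}$. That function is log-concave, so it has no flat piece at level $1-\alpha$. Therefore $q\to q_{1-\alpha}$. Lemma A7 gives $\sup_{v\in\mathcal V}|\hat qs(v)-q|\prec\varepsilon$, which proves the second assertion. ∎

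### A.5. Proof of Theorem 3

The error of the centre of a linear band, multiplied by $n^{1/2}$, is $g+e(t)+b_\mu(t)$. Here $g=n^{1/2}\bar\xi$, the process $e$ is centred Gaussian with variance $|a(t)|^2=\sum_ja_j(t)^2$, and
$$b_\mu(t)=n^{1/2}\Big\{\sum_ja_j(t)\mu(j/N)-\mu^{(\nu)}(t)\Big\}.$$
The objects $g,e,w$ are independent, and their laws do not depend on $\mu$. The hypothesis says that
$$\sup_t\{|e(t)+b_\mu(t)|+|w(t)-z_\alpha|\}\le z_\alpha/4$$
with probability at least $1-1/n$. Let $\mathcal E$ be this event for $\mu=0$. It follows that $|a(t)|\le C$ and that $\|b_\mu\|_\infty\le z_\alpha/2$ for all $\mu\in\mathcal H(L)$.

Choose a smooth $\psi$ supported in $[-2,2]$ with $\psi^{(\nu)}=1$ on $[-1,1]$. Put $h_1=c_1N^{-1/(1+2\nu)}$ and $f_k(t)=c_2h_1^p\psi(t/h_1-k)$ for $k\in\mathbb Z$. For $c_2$ small, every sum $\mu=\sum_k\pm f_k$ belongs to $\mathcal H(L)$. Given $t$, choose $k$ with $|t/h_1-k|\le1$. Then $f_k^{(\nu)}(t)=c_2h_1^{p-\nu}$, while
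$$\Big|\sum_ja_j(t)f_k(j/N)\Big|\le Cc_2h_1^p(Nh_1)^{1/2}\le\tfrac12c_2h_1^{p-\nu}$$
for $c_1$ small. With independent uniform signs, it follows that for every $t$,
$$\mathrm E_\mu b_\mu(t)^2\ge b_{f_k}(t)^2\ge c\varrho^2.\tag{A.12}$$

Let $u_\pm=\min_t\{w(t)\mp e(t)\}$, attained at points $t_\pm$ that do not depend on $\mu$. On $\mathcal E$, both $u_\pm$ lie in $[3z_\alpha/4,5z_\alpha/4]$. Given $(e,w)$ in $\mathcal E$, the coverage at $\mu=0$ is $\Phi(u_+)+\Phi(u_-)-1$, and the coverage at $\mu$ is at most
$$\Phi\{u_+-b_\mu(t_+)\}+\Phi\{u_-+b_\mu(t_-)\}-1.$$
We have $\Phi''\le-c$ on $[z_\alpha/4,7z_\alpha/4]$ and $\mathrm E_\mu b_\mu=0$. By (A.12), averaging over the signs lowers the conditional coverage by at least $c\varrho^2$. Since $\mathrm P(\mathcal E^c)\le1/n$, the coverage at $\mu=0$ exceeds the average coverage by at least $c\varrho^2-1/n$, after reducing $c$. Some coverage error is at least half of this difference, which proves the lower bound.

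Finally, the band (3) is linear. In model (4), the process $e_n$ of Section A.4 is Gaussian with standard deviation $O(1/\log n)$, so $\|e_n\|_\infty\le z_\alpha/16$ is likely. If $\varrho$ decays polynomially, then $\|b_n\|_\infty\to0$, $\Sigma_n(t,t)\to1$ uniformly, and $q\to z_\alpha$. Together with Lemma A7, this gives the required closeness to the oracle band. ∎
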